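# A SHORT PROOF, AND A CORRECTION, OF KUSHNER'S THEOREM ON THE JACOBI AND GAUSS-SEIDEL METHODS FOR CONTROLLED MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## Abstract

Kushner's 1967 theorem concerns finite absorbing Markov chains, depending continuously on a control in a compact set, in which every non-absorbing state can move to a lower numbered state under every control. It asserts that the Jacobi and Gauss-Seidel iterations converge to the unique solution of the optimality equation. For non-negative costs and a zero initial guess, it also asserts that the Gauss-Seidel iterates increase and dominate the Jacobi iterates. We derive these statements from one elementary inequality. A single induction gives existence, uniqueness and convergence for both methods.

The last assertion of the theorem, a strict inequality between the iterates, is false as printed, as a five-state example shows. We prove a corrected form under the original hypotheses. We also prove the printed form under one added condition, which holds if state 1 has positive cost for every control.

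---

This paper deals with the iterative solution of the system

$$C(i)=\min_{u\in U}\Big\{\sum_{j=1}^N p_{ij}(u)C(j)+K(i,u)\Big\},\qquad i=1,\dots,N. \tag{*}$$

Kushner [1] obtained such systems as difference approximations to degenerate elliptic equations. His main result, Theorem 2 of [1], treats the convergence and comparison of the Jacobi and Gauss-Seidel methods for (*). Its proof uses an auxiliary Markov chain, controls that depend on the past, and a separate existence argument based on [2].

The shortest route to convergence that we know in the later literature, which covers more general chains, has three steps. One constructs positive weights, either from an auxiliary control problem or by Tseng's explicit formula [3], [4], [5]. One checks that the Jacobi map is a contraction in the weighted maximum norm. A further induction then carries the contraction over to the Gauss-Seidel sweep [6]. For the Jacobi method alone, one can instead bound absorption probabilities over several stages; see the account in [7].

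Here the three steps are replaced by one induction on the state, which is the same for both methods. No weighted norm, auxiliary problem or probability of a path is needed. If the difference of two runs is shifted so as to be non-negative, it is positive at the absorbing state, and this positivity spreads to each higher state in turn. The inequality which spreads it also yields the comparison of the two methods. The only result quoted is the contraction mapping theorem.

The ingredients have precedents. Induction on the rows is Sassenfeld's device for the linear Gauss-Seidel method [8]. Contraction of a power of a substochastic matrix is characterized in [9]. The numbers $\delta^i$ below are close relatives of Tseng's weights. The non-strict comparison is the usual monotonicity argument [6], [10], and no novelty is claimed for it.

Part I gives the hypotheses and the assertions of [1]. Part II shows that the last assertion fails, so that no proof of the whole printed statement is possible.† Part III proves all the other assertions at full strength, together with the corrected one. Part IV, on which the main proof does not depend, gives two supplements.

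† This refers to the report [1]. We have not checked the wording of the related journal article [11].

## I. The Control Problem and the Two Iterations.

The states are $0,1,\dots,N$, and state $0$ is absorbing and has no cost. The set $U$ is compact and non-empty. The functions $p_{ij}(u)\ge0$ and $K(i,u)$ are continuous in $u$, and $\sum_{j=0}^N p_{ij}(u)=1$.

All iterates and initial guesses are vectors $x=(x(0),\dots,x(N))$ with $x(0)=0$. We put $\|x\|=\max_i|x(i)|$ and order vectors componentwise. For $i\ge1$ define

$$T_i(x)=\min_{u\in U}\Big\{\sum_{j=0}^N p_{ij}(u)x(j)+K(i,u)\Big\}. \tag{1}$$

Then (*) reads $C(i)=T_i(C)$. The Jacobi iteration is

$$C_{n+1}(i)=T_i(C_n), \tag{2}$$

and the Gauss-Seidel iteration, carried out in the order $i=1,\dots,N$, is

$$\tilde C_{n+1}(i)=T_i(Z_n^i),\qquad Z_n^i(j)=\begin{cases}\tilde C_{n+1}(j),& j<i,\\ \tilde C_n(j),& j\ge i.\end{cases} \tag{3}$$

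The hypotheses of [1], numbered (26′) there, are that for every $u\in U$,

$$p_{10}(u)>0; \tag{4a}$$

$$\text{for each } i>1,\quad p_{ij}(u)>0\ \text{ for some } j \text{ with } 1\le j<i; \tag{4b}$$

$$\text{for each } i\ge1,\quad p_{ij}(u)>0\ \text{ for some } j>1. \tag{4c}$$

By (4a), (4b) and compactness,

$$\delta=\min_{1\le i\le N}\ \min_{u\in U}\ \sum_{j=0}^{i-1}p_{ij}(u)\quad\text{satisfies}\quad 0<\delta\le1 .$$

The following subsets of $\{1,\dots,N\}$ are those of [1].

- A state $i$ belongs to $I_0$ if, for every choice of controls $u_1,\dots,u_N$, there is a chain $i=i_0>i_1>\dots>i_\ell\ge1$, with $\ell\ge1$, such that $p_{i_ki_{k+1}}(u_{i_k})>0$ for $0\le k<\ell$ and $K(i_\ell,u_{i_\ell})>0$.
- For $n\ge1$, a state $i$ belongs to $I_n$ if, for every $u$, there is a $j\in I_{n-1}$ with $p_{ij}(u)>0$.

Theorem 2 of [1] makes three assertions under (4a)–(4c). First, (2) and (3) converge to the unique solution $C$ of (*). Second, if $K\ge0$ and $C_0=\tilde C_0=0$, then $0\le C_n\le\tilde C_n\uparrow C$. Third, in that same case,

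$$\tilde C_{m+n}(i)>C_{m+n}(i)\qquad\text{for } i\in I_0\cup\dots\cup I_n,\quad m\ge1,\ n\ge0. \tag{5}$$

## II. An Example Concerning the Strict Inequality.

**Example.** Let $N=5$ and let $U$ be a single point. Let the non-zero transition probabilities out of the states $1,\dots,5$ be

$$p_{10}=p_{12}=p_{21}=p_{23}=p_{32}=p_{35}=\tfrac12,\qquad p_{42}=p_{54}=1 .$$

Put $K(4)=1$ and $K(i)=0$ otherwise. Then (4a)–(4c) hold, and

$$I_0=\{5\},\qquad I_1=\{3\},\qquad I_2=\{2\},\qquad I_3=\{1,3,4\}.$$

Starting from zero, and listing components $1$ to $5$, we find

$$\begin{aligned}C_1&=(0,0,0,1,0), &\qquad \tilde C_1&=(0,0,0,1,1),\\ C_2&=(0,0,0,1,1), & \tilde C_2&=(0,0,\tfrac12,1,1).\end{aligned}$$

Thus $\tilde C_2(5)=C_2(5)$, although $5\in I_0$. So (5) is false, even when the sets $I_n$ cover all the non-absorbing states.

The faulty step in [1] follows equation (50) there, where a strict inequality on $I_0$ at the first iteration is taken to persist at all later ones. In the example, the inequality is strict exactly on $I_0$ at the first iteration, and exactly on $I_1$ at the second. This suggests the correct statement, which is part (c) below.

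## III. Convergence and Comparison for the Non-Linear Problem.

**Theorem 1.** *In the setting of Part I, assume* (4a) *and* (4b).

(a) *Equation* (*) *has a unique solution* $C$. *Both* (2) *and* (3) *converge to* $C$ *from any initial guess.*

*For the remaining parts, let* $K\ge0$ *and* $C_0=\tilde C_0=0$.

(b) $0\le C_n\le\tilde C_n\uparrow C$.

(c) $\tilde C_{n+1}(i)>C_{n+1}(i)$ *for* $i\in I_n$, $n\ge0$.

(d) *If* $I_0\subseteq I_1$, *then* (5) *holds. In particular,* (5) *holds if* (4c) *holds and* $K(1,u)>0$ *for all* $u$.

**Remark.** Parts (a) and (b) are the first two assertions of [1], without the hypothesis (4c). The proof also shows that, for either method, every $N$ iterations multiply the norm of the error by at most $1-\delta^N$.

**Proof.** Let $u$ attain the minimum in $T_i(x)$. Using the same $u$ as a trial control in $T_i(y)$ gives

$$T_i(x)-T_i(y)\ \ge\ \sum_{j=0}^N p_{ij}(u)\,[x(j)-y(j)]. \tag{6}$$

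(a) Let $x_n$ and $y_n$ be two runs of the same method. Put

$$r=\|x_0-y_0\|,\qquad s_n(i)=r+x_n(i)-y_n(i).$$

Then $s_0\ge0$, and $s_n(0)=r$ for all $n$. Adding $r$ to both sides of (6) gives, for $i\ge1$ and some $u$ depending on $n$ and $i$,

$$s_{n+1}(i)\ \ge\ \sum_{j<i}p_{ij}(u)\,s_{n'}(j)+\sum_{j\ge i}p_{ij}(u)\,s_n(j), \tag{7}$$

where $n'=n$ for the Jacobi method and $n'=n+1$ for the Gauss-Seidel method. Taking the components in the order in which they are computed, we see that every $s_n(i)$ is non-negative. So the second sum may be dropped.

Induction on $i$ now gives

$$s_n(i)\ge\delta^i r\qquad\text{for all } n\ge i. \tag{8}$$

Indeed, (8) holds for $i=0$. Suppose it holds for all $j<i$, and let $n+1\ge i$. Then $n'\ge i-1$, so each $s_{n'}(j)$ in the first sum of (7) is at least $\delta^{i-1}r$. The coefficients of that sum total at least $\delta$, whence $s_{n+1}(i)\ge\delta^ir$.

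Take $n=N$ in (8), and then interchange the two runs. The result is

$$\|x_N-y_N\|\le(1-\delta^N)\,\|x_0-y_0\|.$$

Thus the $N$th power of either iteration map is a contraction. By the contraction mapping theorem,†† each map has exactly one fixed point, and all its runs converge to that point. The solutions of (*) are precisely the fixed points of (2), and a fixed point of (3) also solves (*). This proves (a).

†† If $F$ maps a non-empty complete metric space into itself and $F^N$ is a contraction, then $F$ has a unique fixed point, and $F^nx$ tends to it for every $x$.

(b) By (6), each $T_i$ preserves order, and $T_i(0)\ge0$. Hence both iteration maps preserve order, and all iterates are non-negative. From $\tilde C_1\ge0=\tilde C_0$ it follows that $\tilde C_n$ is non-decreasing, with limit $C$ by (a). In particular, $Z_n^i\ge\tilde C_n$.

Put $d_n=\tilde C_n-C_n$, and let $u$ attain the minimum in $T_i(Z_n^i)$. By (6),

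$$d_{n+1}(i)\ \ge\ \sum_j p_{ij}(u)\,[Z_n^i(j)-C_n(j)]\ \ge\ \sum_j p_{ij}(u)\,d_n(j). \tag{9}$$

Since $d_0=0$, all the $d_n$ are non-negative.

(c) Let $u_1,\dots,u_N$ be the minimizing controls in the first Gauss-Seidel sweep, so that

$$\tilde C_1(j)=\sum_{k<j}p_{jk}(u_j)\,\tilde C_1(k)+K(j,u_j). \tag{10}$$

For $i\in I_0$, take the chain $i>i_1>\dots>i_\ell$ belonging to these controls. All terms in (10) are non-negative, so $\tilde C_1$ is positive at $i_\ell$, and then successively at $i_{\ell-1},\dots,i_1$. The first inequality in (9) gives

$$d_1(i)\ge p_{ii_1}(u_i)\,\tilde C_1(i_1)>0.$$

If $d_n>0$ on $I_{n-1}$, then (9) and the definition of $I_n$ give $d_{n+1}>0$ on $I_n$. So (c) follows by induction.

(d) If $I_0\subseteq I_1$, the definition of $I_n$ gives $I_n\subseteq I_{n+1}$ for all $n$. Then $I_0\cup\dots\cup I_n\subseteq I_{m+n-1}$, and (5) follows from (c). If $K(1,u)>0$ for all $u$, then $I_0=\{2,\dots,N\}$ by (4b), and $I_1=\{1,\dots,N\}$ by (4c). Q.E.D.

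**Remark.** The proof also applies with a maximum in (1). In (6), choose $u$ to attain the maximum in $T_i(y)$. In (c), let $u_j$ maximize $K(j,\cdot)$. Then (10) holds with $\ge$, which is all that is used.

## IV. Two Further Strict Comparisons.

In [1], the Gauss-Seidel method is said to be strictly preferable when the sets $I_0,\dots,I_N$ cover the non-absorbing states. In spite of the example, this is true after an initial period.

**Theorem 2.** *In the setting of Part I, assume* (4a)–(4c), $K\ge0$ *and* $C_0=\tilde C_0=0$. *If* $I_0\cup\dots\cup I_N=\{1,\dots,N\}$, *then* $\tilde C_m(i)>C_m(i)$ *for all* $i\ge1$ *and all* $m\ge2N+3$.

**Proof.** Write $x\succ y$ if $x\ge y$ and $x(i)>y(i)$ for all $i>1$. Suppose that $\tilde C_a\succ C_b$. Since $Z_a^i\ge\tilde C_a$, (6) and (4c) give

$$\tilde C_{a+1}(i)>C_{b+1}(i)\qquad\text{for all } i\ge1. \tag{11}$$

If also $b<a$, then $Z_a^i\ge\tilde C_a\ge\tilde C_{b+1}\ge C_{b+1}$. By (11), $Z_a^i(j)>C_{b+1}(j)$ for $1\le j<i$. Hence (6) and (4b) give $\tilde C_{a+1}\succ C_{b+2}$.

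Let $k=N+1$. By Theorem 1(b) and (c), $\tilde C_k\succ0=C_0$. Applying the passage from $(a,b)$ to $(a+1,b+2)$ a total of $k$ times yields $\tilde C_{2k}\succ C_{2k}$. Now apply (11) with $a=b=2k,\,2k+1,\dots$ in turn. Q.E.D.

**Remark on the linear problem.** Inequality (9) also gives the row sum comparison in Theorem 1 of [1]. Assume (4a)–(4c), let $U$ be a single point, and let $K=0$. Start both methods from the vector with components $-1$ for $i\ge1$. Then $-C_n(i)$ and $-\tilde C_n(i)$ are the $i$th row sums of the $n$th powers of the Jacobi and Gauss-Seidel matrices.

For $i\ge1$ we have

$$1+\tilde C_1(i)=\sum_{j=0}^{i-1}p_{ij}\,[1+\tilde C_1(j)],$$

and this is positive by induction on $i$. So $\tilde C_1\ge\tilde C_0$, and (9) and $d_n\ge0$ follow as before. By (9) and (4b), $d_1(i)>0$ for $i>1$. By (9) and (4c), $d_n(i)>0$ for all $i\ge1$ and $n\ge2$. The Gauss-Seidel row sums are therefore strictly smaller, except for $n=i=1$, where the two are equal.
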